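# Limits of Variation-Based Zero-Shot Safety Certificates for Cascade Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much safety can be certified by the zero-shot transfer bound of Rabiei, Mishra and Paternain for cascade systems. That bound charges a policy in proportion to $LD$, where $L$ is the Lipschitz constant of the transition kernel and $D$ is the expected total variation of the reference. We consider safe sets of finite volume and outer dynamics with additive Gaussian noise and bounded volume contraction. For nondegenerate noise in dimension $k$, we prove that the reduced-order safety probability of any memoryless policy exceeds that of an uncontrolled, symmetrized system by at most $\kappa_kLD$. The constant is explicit and best possible, with $\kappa_1=\pi$. Hence memoryless feedback cannot push the certified risk below the risk of the uncontrolled system by more than a factor depending only on $k$. For a noisy scalar integrator confined to $[-\ell,\ell]$, the longest certifiable horizon is $\Theta(\ell^2)$ without memory and $\Theta(\ell^3)$ with memory. Yet with a first-order inner loop, a linear memoryless policy is in fact safe for $e^{\Omega(\ell^2)}$ steps.

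## I. Introduction

Reinforcement learning policies are often trained on reduced-order models in which fast inner states, such as the attitude of a quadrotor, are treated as inputs. At deployment a controller tracks the commanded values with some error, and a policy that was safe in training may cease to be so. Building on [2], Rabiei, Mishra and Paternain [1] showed that the deployed failure probability is at most

$$\delta+\frac{L}{1-\alpha}\,(e_0+\beta D).\tag{1}$$

Here $\delta$ is the reduced-order risk, $L$ is a Lipschitz constant of the transition kernel, $\alpha,\beta,e_0$ describe the tracking, and $D$ is the expected total variation of the reference. They close by proposing to constrain $D$ in order to tighten the guarantee. We study how small any choice of policy can make (1).

Existing work does not answer this question. The bound (1) is a form of the simulation lemma, whose worst case over pairs of models was found by Lobel and Parr [3]. That result takes the mismatch as given, whereas here the policy creates it. Action variation is commonly penalized in deep reinforcement learning [4], [5], and its trade-off with quadratic cost has been studied for linear regulators [6]. Barrier-function methods [7], [8] transfer certificates of a different form.

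The closest mathematical results are rearrangement inequalities. Among sets of a given volume, an uncontrolled Gaussian walk survives longest in a ball [9]. For expected exit times of diffusions, the driftless ball remains extremal when incompressible drifts are allowed [10]. Eigenvalue comparisons are also known for drifts of bounded magnitude [11]. Our drift comes from an arbitrary policy, which may be compressive, unbounded, discontinuous and randomized. Only its expected variation along trajectories is controlled.

The intuition is as follows. With noise of size $\sigma$, the constant $L$ has order $1/\sigma$. A memoryless policy passes the noise on to its reference, so $D$ is at least of order $\sigma$ times the accumulated feedback gain. Thus $LD$ charges for the same gain that keeps the system safe.

Our contribution makes this precise for additive Gaussian noise, bounded volume contraction and safe sets of finite volume. We (i) prove a rearrangement inequality for memoryless feedback, with error term $\kappa_kLD$ and an optimal constant; (ii) deduce lower bounds on (1), with $D$ measured either in training or at deployment; and (iii) determine the order of the longest certifiable horizon for a scalar integrator, with and without memory.

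Section II describes the model and Section III the certificates. Section IV states the results, which are proved in Section V. Section VI applies them to a quadrotor, and Section VII concludes.

## II. Problem Formulation

Let $S_t\in\mathbb R^n$ be the outer state. The inner state $X_t$ and its reference $X_t^\star$ lie in a convex Borel set $\mathcal X\subseteq\mathbb R^m$, with a norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. All maps and kernels are Borel. The outer dynamics are

$$S_{t+1}=f_t(S_t,Y_t)+GW_t,\tag{2}$$

where $G\in\mathbb R^{n\times k}$ has rank $k$ and the $W_t$ are independent copies of $W\sim N(0,I_k)$.

In the deployed system, with law $\mathbb P_K$, the input is $Y_t=X_t$. The next inner state is drawn, independently of $W_t$, from a kernel that depends only on $X_t$ and the control $K(X_t^\star,X_t)$. In the reduced-order model, with law $\mathbb P_R$, the input is $Y_t=X_t^\star$. We let the inner loop run under $\mathbb P_R$ too, without acting on $S_t$. The initial triple $(S_0,X_0^\star,X_0)$ has the same law in both systems.

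A policy is *memoryless* if it draws $X_t^\star$ from a kernel $\pi_t(\cdot\mid S_t)$ using fresh randomness. This is the policy class of [1], enlarged to allow dependence on time. A *history-dependent* policy may also use past outer states and references. The symbol $\pi$ without a subscript denotes the number.

Fix a horizon $T\ge1$. For $M\in\{R,K\}$ define

$$e_t^M=\mathbb E_M\|X_t-X_t^\star\|,\qquad d_t^M=\mathbb E_M\|X_t^\star-X_{t-1}^\star\|,\qquad D_M=\sum_{t=1}^Td_t^M.$$

The first two assumptions follow [1].

**Assumption 1.** There are $\alpha\in(0,1)$ and $\beta\ge1$ such that $e_t^M\le\alpha e_{t-1}^M+\beta d_t^M$ for every policy, every $t\ge1$ and both $M$. We set $\Lambda=\beta/(1-\alpha)$.

The condition $\beta\ge1$ reflects causality: a loop at rest cannot react to an unannounced step before the next sample. The first-order loop of [2],

$$X_{t+1}=\alpha X_t+(1-\alpha)X_t^\star,\tag{3}$$

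satisfies the assumption with $\beta=1$.

**Assumption 2.** For all $t,s,x,x'$, the laws of $f_t(s,x)+GW$ and $f_t(s,x')+GW$ are within $L\|x-x'\|$ in total variation.

This distance equals $2\Phi(|h|/2)-1=|h|/\sqrt{2\pi}+o(|h|)$ if the means differ by $Gh$. It equals one if their difference is outside the range of $G$. Subdividing the segment from $x$ to $x'$ therefore gives

$$f_t(s,x')-f_t(s,x)=Gh\quad\text{with}\quad|h|\le\sqrt{2\pi}\,L\|x-x'\|.\tag{4}$$

The last assumption quantifies how much the system can contract when the reference is held fixed.

**Assumption 3.** The safe set $\mathcal S_{\rm safe}$ has finite positive volume, and there is $J>0$ such that, for all $t,x$ and Borel sets $E$,

$$\operatorname{vol}\{s\in\mathcal S_{\rm safe}:f_t(s,x)\in E\}\le J^{-1}\operatorname{vol}(E).$$

The inequality holds if each $f_t(\cdot,x)$ is injective and $C^1$, with Jacobian determinant at least $J$ in absolute value. The quadrotor of Section VI has $J=1$.

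**Remark 1.** The model in [1] also has an outer action, whose variation is not charged. Any deterministic state feedback for that action can be absorbed into $f_t$. Assumptions 2 and 3 then refer to the resulting map, and any contraction that this feedback supplies lowers $J$.

## III. Reduced-Order Certificates

Let $\mathcal E=\bigcap_{t=0}^T\{S_t\in\mathcal S_{\rm safe}\}$ and $\delta=1-\mathbb P_R(\mathcal E)$. The *certified risks* of a policy are

$$\rho_M=\delta+\frac{L}{1-\alpha}(e_0+\beta D_M),\qquad M\in\{R,K\}.$$

The certificate of [1] is $\rho_K$, with $\delta$ replaced by a bound on the expected number of unsafe steps. That replacement can only increase it, so our lower bounds apply to it as well. The version $\rho_R$ is the one that can be evaluated and constrained during training.

Summing Assumption 1 over time gives the first inequality below, and the second is immediate:

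$$L\sum_{t=0}^Te_t^M\le\rho_M-\delta,\qquad \Lambda LD_M\le\rho_M-\delta.\tag{5}$$

**Proposition 1** (cf. [1, Theorem 1]). Under Assumptions 1 and 2, every history-dependent policy satisfies $\mathbb P_K(\mathcal E)\ge1-\rho_M$ for both $M$.

*Proof.* While the histories of the two systems agree, couple their outer transitions maximally and use the same inner-loop and policy randomness. The probability that they first differ at time $t+1$ is at most $L\,\mathbb E[\|X_t-X_t^\star\|;\text{ they agree through }t]$. This is at most $Le_t^M$ for either $M$. Now sum and use (5). ∎

We compare these certificates with the following quantities, which do not involve the reference policy.

**Definition 1.** A *baseline* $p_T$ is any of the numbers below whose conditions are met. For (a) and (b), suppose $k=n$ and choose linear coordinates in which $G=I$. Let $B$ be the centered ball with the volume of $\mathcal S_{\rm safe}$, and consider the uncontrolled system

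$$Z_{t+1}=J^{1/n}Z_t+W_t.$$

**(a)** For any initial law, $p_T=q_T:=\mathbb P(Z_0,\dots,Z_T\in B\mid Z_0=0)$.

**(b)** If $S_0$ has a density $\mu$, then $p_T=\mathbb P(Z_0,\dots,Z_T\in B)$, where the density of $Z_0$ is the symmetric decreasing rearrangement $\mu^*$.

**(c)** For any $k\le n$, suppose that $S_0$ has a density $\mu\in L^2$. Suppose also that, for some unit vector $v\in\mathbb R^k$, each set $\{r\in\mathbb R:s+rGv\in\mathcal S_{\rm safe}\}$ lies in an interval of length $2\ell$. Then

$$p_T=\|\mu\|_2\operatorname{vol}(\mathcal S_{\rm safe})^{1/2}\,J^{-T/2}\,e^{-T/(8\ell^2+8)}.$$

## IV. Limits of the Transfer Guarantees

Define

$$\kappa_k=\frac{\sqrt{2\pi}\,k}{\mathbb E|W|}.$$

Then $\kappa_1=\pi$, $\kappa_2=4$, and $\kappa_k\sim\sqrt{2\pi k}$. Our main result bounds the safety that a given amount of reference variation can buy.

**Theorem 1 (Safety Gained by Memoryless Feedback).** Under Assumptions 2 and 3, every memoryless policy and every baseline satisfy

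$$\mathbb P_R(\mathcal E)\le p_T+\kappa_kLD_R.\tag{6}$$

For every $k$, the statement with baseline (b) becomes false if $\kappa_k$ is replaced by a smaller constant.

*Proof.* See Section V-A.

The constant does not depend on the horizon, the noise level or the regularity of the policy. Since (1) charges for the same product $LD$, we obtain lower bounds on the certificates.

**Theorem 2 (Lower Bounds on the Certified Risk).** Under Assumptions 1–3, every memoryless policy and every baseline satisfy

$$\rho_R\ge\min\Big\{1,\frac{\Lambda}{\kappa_k}\Big\}(1-p_T),\qquad \rho_K\ge\frac{1-p_T}{1+2\kappa_k}.\tag{7}$$

If $k=n$, then for both $M$ and all integers $1\le N\le T$,

$$1-\rho_M\le q_{\lfloor T/N\rfloor}+\frac{2\kappa_k}{N}.\tag{8}$$

With baseline (b), the factor $\min\{1,\Lambda/\kappa_k\}$ is best possible for every $k$ and every $\Lambda>1$.

*Proof.* See Section V-B.

Consider $f_t(s,x)=as+x$ with $a>0$ and $G=I$, a centered ball as the safe set, and $S_0=X_0=0$. The zero reference has $\rho_R=1-q_T$. Hence, when $\Lambda\ge\kappa_k$, *the zero reference minimizes $\rho_R$ over all memoryless policies*. For the scalar loop (3), this happens as soon as $\alpha\ge1-1/\pi\approx0.68$.

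Inequality (8) shows that the safety probability certified for memoryless policies tends to zero as $T\to\infty$, uniformly over the inner loops of Assumption 1. We do not claim that the factor for $\rho_K$ in (7) is optimal.

The next result shows what memory can recover.

**Theorem 3 (Certifiable Horizons).** Let $S_{t+1}=S_t+Y_t+W_t$ be scalar, with $\mathcal X=\mathbb R$, $L=1/\sqrt{2\pi}$, $S_0=X_0=0$ and $\mathcal S_{\rm safe}=[-\ell,\ell]$. Fix $\varepsilon\in(0,1)$, $M\in\{R,K\}$ and an inner loop satisfying Assumption 1. The following hold as $\ell\to\infty$, with constants depending only on $\varepsilon,\alpha,\beta$.

1. The largest $T$ for which some memoryless policy has $\rho_M\le\varepsilon$ is $\Theta(\ell^2)$.
2. The largest $T$ for which some history-dependent policy has $\rho_M\le\varepsilon$ is $\Theta(\ell^3)$.
3. For the loop (3), a linear memoryless policy has $\mathbb P_K(\mathcal E)\ge1-\varepsilon$ with $T=e^{\Omega(\ell^2)}$.

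*Proof.* See Section V-C.

The policy constructed for part 2 obeys its variation budget on every trajectory, including at deployment. The achievability claims in parts 1 and 2 use $\delta$ as defined in Section III, rather than the expected number of unsafe steps.

## V. Analysis

We propagate a majorization order through a dynamic program, a technique familiar from [12]. The new ingredient is Lemma 1. It splits a Gaussian-smoothed value function among the possible next references, so that each piece changes little when it is translated.

We use two classical facts. First, let $\psi:\mathbb R^n\to[0,1]$ and $u(z)=\mathbb E\psi(z+GW)$. The Neyman–Pearson lemma, as used in randomized smoothing [13], gives

$$u(z+Gh)\ge\Phi\big(\Phi^{-1}(u(z))-|h|\big).\tag{9}$$

Second, let $\bar F(r)=\mathbb P(|V|>r)$ with $V\sim N(0,I_{k+1})$. Gaussian isoperimetry [14], applied to a ball, gives

$$\bar F(r+r')\le\Phi\big(\Phi^{-1}(\bar F(r))-r'\big),\qquad r,r'\ge0.\tag{10}$$

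Write $C_k=k/\mathbb E|W|$, so that $\kappa_k=\sqrt{2\pi}\,C_k$.

**Lemma 1 (Splitting).** Let $u$ be as above and $\lambda\in(0,1)$. Let $\chi_i\ge0$ be countably many functions on $\mathbb R^n$ with $\sum_i\chi_i=1$. There are Borel functions $g_i\ge0$ such that $\sum_ig_i=(u-\lambda)^+$ and

$$g_i(z)\le g_i(z+Gh)+C_k|h|\,\mathbb E\chi_i(z+GW)\quad\text{for all }z,h.\tag{11}$$

*Proof.* Let $\varphi(r)=(2\pi)^{-k/2}e^{-r^2/2}$, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. Polar coordinates give $\int_0^\infty\omega_kr^k\varphi(r)\,dr=\mathbb E|W|/k$. Thus $C_k\omega_kr^k\varphi(r)$ is a probability density proportional to $r^ke^{-r^2/2}$, so it is the density of $|V|$.

Set $b(z)=\bar F^{-1}(u(z))\in[0,\infty]$ and $b_\lambda=\bar F^{-1}(\lambda)$. We claim that

$$b(z+Gh)\le b(z)+|h|.\tag{12}$$

If $0<u(z)<1$, then (9) and (10) give $u(z+Gh)\ge\bar F(b(z)+|h|)$, which is (12). If $u(z)\in\{0,1\}$, then $u(z+Gh)=u(z)$, because the two Gaussian laws are equivalent.

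For $w\in\mathbb R^k$ define

$$Q(z,w)=C_k\int_0^{b_\lambda}\mathbf 1\{r>\max(|w|,b(z))\}\,\varphi(r)\,dr.$$

Integrating first over $w$ gives

$$\int Q(z,w)\,dw=\mathbb P\big(b(z)<|V|<b_\lambda\big)=(u(z)-\lambda)^+.\tag{13}$$

Let $r_0=\max(|w|,b(z))$. By (12), replacing $(z,w)$ with $(z+Gh,w-h)$ increases this maximum by at most $|h|$. Since $\varphi$ is decreasing and $r_0\ge|w|$,

$$Q(z,w)-Q(z+Gh,w-h)\le C_k\int_{r_0}^{r_0+|h|}\varphi(r)\,dr\le C_k|h|\,\varphi(|w|).\tag{14}$$

Now put $g_i(z)=\int Q(z,w)\chi_i(z+Gw)\,dw$. By (13), these functions sum to $(u-\lambda)^+$. A change of variables gives

$$g_i(z+Gh)=\int Q(z+Gh,w-h)\,\chi_i(z+Gw)\,dw.$$

Multiplying (14) by $\chi_i(z+Gw)$ and integrating proves (11). ∎

For a memoryless policy, let $c_t(s,x)=\mathbb E\|x-X'\|$, where $X'$ is drawn from $\pi_{t+1}(\cdot\mid f_t(s,x)+GW)$. The next lemma says that, once this cost is paid, the choice of input enlarges the value function by no more than the volume factor $J^{-1}$.

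**Lemma 2 (One Step).** Suppose Assumptions 2 and 3 hold. Fix $t$, $\eta>0$ and $\psi:\mathbb R^n\to[0,1]$, and let $u(z)=\mathbb E\psi(z+GW)$. There is a Borel function $\tilde\psi$, vanishing outside $\mathcal S_{\rm safe}$, such that $0\le\tilde\psi\le\sup u$ and

$$u(f_t(s,x))\le\tilde\psi(s)+\kappa_kL\,(c_t(s,x)+\eta)\qquad(s\in\mathcal S_{\rm safe},\ x\in\mathcal X),\tag{15}$$

$$\int(\tilde\psi-\lambda)^+\le J^{-1}\int(u-\lambda)^+\qquad(\lambda\ge0).\tag{16}$$

*Proof.* Partition $\mathcal X$ into countably many Borel sets $\mathcal X_i$ of diameter at most $\eta$, and choose $\xi_i\in\mathcal X_i$. For rational $\lambda\in(0,1)$, apply Lemma 1 with $\chi_i(s)=\pi_{t+1}(\mathcal X_i\mid s)$ to obtain functions $g_i^\lambda$. Define

$$\Psi_\lambda(s)=\sum_ig_i^\lambda(f_t(s,\xi_i)),\qquad \tilde\psi=\mathbf 1_{\mathcal S_{\rm safe}}\min\Big\{1,\ \inf_\lambda(\lambda+\Psi_\lambda)\Big\}.$$

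Since $\Psi_\lambda=0$ for $\lambda\ge\sup u$, we have $\tilde\psi\le\sup u$.

Let $z=f_t(s,x)$. By (4) and (11),

$$u(z)-\lambda\le\sum_ig_i^\lambda(z)\le\Psi_\lambda(s)+\kappa_kL\sum_i\|x-\xi_i\|\,\mathbb E\chi_i(z+GW).$$

The last sum is at most $c_t(s,x)+\eta$. Taking the infimum over $\lambda$ and using $u\le1$ proves (15).

Next apply Assumption 3 to each fixed reference $\xi_i$:

$$\int(\tilde\psi-\lambda)^+\le\int_{\mathcal S_{\rm safe}}\Psi_\lambda\le J^{-1}\sum_i\int g_i^\lambda=J^{-1}\int(u-\lambda)^+.$$

Monotone convergence extends this to all $\lambda\in[0,1)$. For $\lambda\ge1$ both sides vanish. ∎

### A. Proof of Theorem 1

Fix $\eta>0$ and set $\psi_T=\mathbf 1_{\mathcal S_{\rm safe}}$. Going backwards in time, let $u_t(z)=\mathbb E\psi_{t+1}(z+GW)$, and let $\psi_t$ be the function that Lemma 2 produces from $\psi_{t+1}$.

Let $I_t$ indicate that $S_0,\dots,S_t$ are safe, with $I_{-1}=1$. Under either law, $c_t(S_t,Y_t)$ is the conditional mean of $\|Y_t-X_{t+1}^\star\|$ given the history through time $t$. This is where the absence of memory is used. By (15),

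$$\mathbb E_M[I_t\psi_{t+1}(S_{t+1})]\le\mathbb E_M[I_{t-1}\psi_t(S_t)]+\kappa_kL\big(\mathbb E_M\|Y_t-X_{t+1}^\star\|+\eta\big).$$

We show below that $\mathbb E\psi_0(S_0)\le p_T$. Summing over $t$ and letting $\eta\to0$ then gives

$$\mathbb P_M(\mathcal E)\le p_T+\kappa_kL\sum_{t=0}^{T-1}\mathbb E_M\|Y_t-X_{t+1}^\star\|.\tag{17}$$

For $M=R$ this is (6).

*Baselines (a) and (b).* Let $g,g^\circ\ge0$ be integrable, with $g^\circ$ symmetric decreasing. Write $g\prec g^\circ$ if $\int_Ag^*\le\int_Ag^\circ$ for every centered ball $A$. This is equivalent to $\int(g-\lambda)^+\le\int(g^\circ-\lambda)^+$ for all $\lambda\ge0$, by the identities

$$\int_Ag^*=\inf_{\lambda\ge0}\Big\{\lambda\operatorname{vol}(A)+\int(g-\lambda)^+\Big\},\qquad\int(g-\lambda)^+=\sup_A\int_A(g^*-\lambda).$$

If $g\prec g^\circ$, the Hardy–Littlewood inequality and the layer-cake formula give

$$\int g\,\nu\le\int g^*\nu^*\le\int g^\circ\nu^*\quad\text{for every integrable }\nu\ge0.\tag{18}$$

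We also use the Riesz inequality $\int\nu\,(g*\phi)\le\int\nu^*(g^**\phi)$, where $\phi$ is the density of $W$; see [15, Ch. 3].

Define $\psi_T^\circ=\mathbf 1_B$, $u_t^\circ=\psi_{t+1}^\circ*\phi$ and $\psi_t^\circ(s)=\mathbf 1_B(s)\,u_t^\circ(J^{1/n}s)$. These functions are symmetric decreasing, since convolution with $\phi$ preserves that property. Moreover, $\psi_0^\circ(s)$ is the probability that $Z_0,\dots,Z_T\in B$ given $Z_0=s$.

We prove $\psi_t\prec\psi_t^\circ$ by backward induction, the case $t=T$ being clear. Let $E$ have finite volume, and let $A$ be the centered ball of the same volume. The Riesz inequality and (18) give

$$\int_Eu_t\le\int\psi_{t+1}^*\,(\mathbf 1_A*\phi)\le\int\psi_{t+1}^\circ\,(\mathbf 1_A*\phi)=\int_Au_t^\circ.$$

Hence $u_t\prec u_t^\circ$, and (16) yields $\psi_t\prec u_t^\circ(J^{1/n}\,\cdot)$. Since $\psi_t^*$ vanishes outside $B$, every centered ball $A$ satisfies

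$$\int_A\psi_t^*=\int_{A\cap B}\psi_t^*\le\int_{A\cap B}u_t^\circ(J^{1/n}s)\,ds=\int_A\psi_t^\circ.$$

This completes the induction.

For (b), inequality (18) gives $\int\psi_0\mu\le\int\psi_0^\circ\mu^*=p_T$. For (a), apply (18) to $\psi_1$ and a translate of $\phi$. This gives $\psi_0\le\sup u_0\le u_0^\circ(0)=q_T$.

*Baseline (c).* Let $g\ge0$ be supported in $[-\ell,\ell]$, and let $\phi_j$ be the $N(0,j)$ density. Put $\zeta(r)=e^{-r^2/(4\ell^2)}$. For $|r|\le\ell$,

$$\frac{(\zeta*\phi_2)(r)}{\zeta(r)}=\Big(1-\frac1{\ell^2+1}\Big)^{1/2}\exp\Big(\frac{r^2}{4\ell^2(\ell^2+1)}\Big)\le e^{-1/(4\ell^2+4)}.$$

The inequality $2g(r)g(r')\le g(r)^2\zeta(r')/\zeta(r)+g(r')^2\zeta(r)/\zeta(r')$, which is the Schur test, then gives

$$\|g*\phi_1\|_2^2=\iint g(r)g(r')\phi_2(r-r')\,dr\,dr'\le e^{-1/(4\ell^2+4)}\|g\|_2^2.$$

Apply this to $\psi_{t+1}$ on every line parallel to $Gv$. Averaging over the remaining components of $W$ does not increase the $L^2$ norm. Integrating (16) over $\lambda$ therefore gives

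$$\|\psi_t\|_2^2\le J^{-1}\|u_t\|_2^2\le J^{-1}e^{-1/(4\ell^2+4)}\|\psi_{t+1}\|_2^2.$$

Iteration and the Cauchy–Schwarz inequality give $\int\psi_0\mu\le p_T$.

*Optimality of $\kappa_k$.* Take $\mathcal X=\mathbb R^k$ with the Euclidean norm, $G=I$, $T=1$ and $f_0(s,x)=as+x$ with $a>1$. Then $J=a^k$ and $L=1/\sqrt{2\pi}$. Let $S_0$ be uniform on a centered ball, which is also the safe set, and use the policy $X_t^\star=-(a-1)S_t$.

In the reduced-order model $S_1=S_0+W_0$. Hence $D_R=(a-1)\mathbb E|W|$ and $\kappa_kLD_R=k(a-1)$. As the radius tends to infinity, $\mathbb P_R(\mathcal E)\to1$ and baseline (b) tends to $a^{-k}$. Therefore

$$\frac{\mathbb P_R(\mathcal E)-p_1}{\kappa_kLD_R}\longrightarrow\frac{1-a^{-k}}{k(a-1)},$$

and the right side tends to one as $a\downarrow1$. ∎

### B. Proof of Theorem 2

By (6) and (5),

$$1-p_T\le\delta+\kappa_kLD_R\le\max\{1,\kappa_k/\Lambda\}\,\rho_R.$$

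This is the first inequality in (7). For either law, the triangle inequality, (5) and $\Lambda\ge1$ give

$$L\sum_{t=0}^{T-1}\mathbb E_M\|Y_t-X_{t+1}^\star\|\le L\sum_{t=0}^{T-1}e_t^M+LD_M\le2\rho_M.\tag{19}$$

Also $\mathbb P_M(\mathcal E)\ge1-\rho_M$, by definition for $M=R$ and by Proposition 1 for $M=K$. Thus (17) gives $1-\rho_K\le p_T+2\kappa_k\rho_K$, which is the second inequality.

Baseline (a) is valid for every initial law. We may therefore apply (17) on each of $N$ consecutive windows of length $\lfloor T/N\rfloor$. Each window is safe with probability at least $1-\rho_M$. Adding these inequalities and using (19) gives

$$N(1-\rho_M)\le Nq_{\lfloor T/N\rfloor}+2\kappa_k\rho_M.$$

This proves (8) when $\rho_M\le1$. Otherwise (8) is trivial.

For optimality, equip the example of Section V-A with the loop (3), where $\alpha=1-1/\Lambda$ and $X_0=X_0^\star$. The zero reference has $\rho_R=1-p_1$. For the linear policy, $\rho_R/(1-p_1)\to\Lambda/\kappa_k$ under the same two limits. ∎

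### C. Proof of Theorem 3

*Part 1.* The zero reference has $\rho_M=\delta\le T/\ell^2$, by Kolmogorov's maximal inequality. Conversely, suppose $\rho_M\le\varepsilon$ and $T\ge N:=\lceil4\pi/(1-\varepsilon)\rceil$. Since $q_t\le\mathbb P(|Z_t|\le\ell)\le\ell/\sqrt t$, inequality (8) gives $\lfloor T/N\rfloor\le4\ell^2/(1-\varepsilon)^2$.

*Part 2, upper bound.* Suppose $\rho_M\le\varepsilon$. Then $\mathbb P_M(\mathcal E)\ge1-\varepsilon$, and (5) gives

$$\mathbb E_M\sum_{t=1}^{T-1}|Y_t-Y_{t-1}|\le D_M+2\sum_{t=0}^{T-1}e_t^M\le3/L.\tag{20}$$

Let $H=\lceil36\ell^2/(1-\varepsilon)^2\rceil$. On a window of length $2H$,

$$S_{t+2H}-2S_{t+H}+S_t=\sum_{j=0}^{H-1}(Y_{t+H+j}-Y_{t+j})+\Xi,\qquad\Xi\sim N(0,2H).$$

On $\mathcal E$ the left side has magnitude at most $4\ell$. The sum has magnitude at most $H$ times the variation of $Y$ in the window. Moreover, $\mathbb P(|\Xi|\le5\ell)\le3\ell/\sqrt H\le(1-\varepsilon)/2$.

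Hence the variation in the window is at least $\ell/H$ with probability at least $(1-\varepsilon)/2$. Summing over disjoint windows and using (20) gives

$$\Big\lfloor\frac T{2H}\Big\rfloor\frac{(1-\varepsilon)\ell}{2H}\le\frac3L,$$

so $T=O(\ell^3)$.

*Part 2, construction.* Let $j_*$ be the largest integer with $2^{j_*}\le\sqrt\ell$, and put

$$r_j=\ell(1-2^{-j}),\qquad x_j=6\cdot2^j/\ell.$$

The policy stores a mode $j\in\{0,\dots,j_*\}$, initially $0$, and a sign $\varsigma$. After observing $S_t$, it updates them once as follows.

- In mode $0$, if $|S_t|\ge r_1$, it enters mode $1$ and sets $\varsigma=\operatorname{sign}S_t$.
- In mode $1\le j<j_*$, it enters mode $j+1$ if $\varsigma S_t\ge r_{j+1}$, and mode $0$ if $\varsigma S_t\le\ell/4$.
- Mode $j_*$ is absorbing.

It then outputs $0$ in mode $0$ and $-\varsigma x_j$ in mode $j\ge1$. A *cycle* starts at time $0$ and at each return to mode $0$.

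We analyze this policy under $\mathbb P_R$, for $T=\lfloor c\ell^3\rfloor$ with $c>0$ fixed and $\ell$ large. Let $\tau$ be the first $t\ge1$ with $|W_{t-1}|>\sqrt\ell/8$. Then $\mathbb P_R(\tau\le T)\le2Te^{-\ell/128}=o(1)$.

Before $\tau$, each step has length at most $\sqrt\ell/4$. This is at most half of each gap $r_{j+1}-r_j=\ell2^{-j-1}$ with $j\le j_*$. By induction on time, before $\tau$ every cycle starts in $[-\ell/4,\ell/4]$, and every mode $j\ge1$ is entered with $r_{j+1}-\varsigma S_t\ge\ell2^{-j-2}$.

In mode $j\ge1$ the process $\exp(2x_j\varsigma S_t)$ is a positive martingale. By the maximal inequality, a visit to mode $j$ that begins before $\tau$ leads to mode $j+1$ with conditional probability at most

$$\exp(-2x_j\ell2^{-j-2})=e^{-3}<1/16.$$

A cycle therefore reaches mode $j$ before $\tau$ with conditional probability at most $16^{1-j}$. Its reference variation before $\tau$ has conditional mean at most $\sum_{j\ge1}2x_j16^{1-j}\le28/\ell$.

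Let $H'=\lfloor\ell^2/32\rfloor$. By Kolmogorov's inequality, a cycle that starts before $\tau$ stays in mode $0$ for $H'$ steps with conditional probability at least $1/2$. At most $T/H'+1$ such long cycles can start by time $T$. So the expected number of cycles that start by time $T$ and before $\tau$ is at most $2(T/H'+1)\le65c\ell$.

Up to time $T$ and before $\tau$, the expected variation is thus at most $1820c$. The probability of reaching mode $j_*$ in that period is at most $65c\ell\cdot16^{1-j_*}=O(1/\ell)$. If $\tau>T$ and mode $j_*$ is not reached, the trajectory is safe.

Finally, let $\bar D=\varepsilon/(2\Lambda L)$. Modify the policy so that it freezes the reference permanently whenever the next change would take the accumulated variation above $\bar D$. The modified policy has $e_0=0$ and $D_R,D_K\le\bar D$. By Markov's inequality, its reduced-order risk satisfies $\delta\le1820c/\bar D+o(1)$. Choosing $c=\varepsilon\bar D/4000$ gives $\delta\le\varepsilon/2$ for large $\ell$, and hence $\rho_R,\rho_K\le\varepsilon$.

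*Part 3.* Use $X_t^\star=-(1-\alpha)S_t/4$ in (3). The pair $(S_t,X_t)$ is then a centered linear Gaussian system with matrix

$$\begin{pmatrix}1&1\\-(1-\alpha)^2/4&\alpha\end{pmatrix},$$

whose only eigenvalue is $(1+\alpha)/2<1$. Hence $\operatorname{Var}S_t\le\sigma_\alpha^2$ for all $t$, with $\sigma_\alpha$ depending only on $\alpha$. A union bound gives $1-\mathbb P_K(\mathcal E)\le2Te^{-\ell^2/(2\sigma_\alpha^2)}$. ∎

## VI. Quadrotor Example

Take the planar quadrotor of [1], with unit mass, position $y_t$, velocity $v_t$, thrust $F_t$ and pitch $\theta_t$. Add a white-noise wind acceleration:

$$v_{t+1}=v_t+\Delta t\left[\begin{pmatrix}F_t\sin\theta_t\\F_t\cos\theta_t-\mathrm g\end{pmatrix}+\sigma W_t\right],\qquad y_{t+1}=y_t+\Delta t\,v_{t+1}.$$

Suppose that the thrust is bounded, and that it is either scheduled in advance or treated as a tracked inner state. Then Assumption 2 holds with $k=2$. For fixed inputs the dynamics are a shear followed by a translation, so $J=1$.

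Let the safe set be a bounded region of positions, with each velocity component limited to $[-\bar v,\bar v]$. Let $S_0$ be uniform on a subset with one percent of the safe volume. Baseline (c) applies with $\ell=\bar v/(\sigma\Delta t)$.

For $\Delta t=0.05$ s, $\sigma=2$ m/s² and $\bar v=1$ m/s, we get $p_T=10\,e^{-T/808}$. A five-minute flight has $T=6000$ and $p_T<0.006$. For every memoryless policy and every inner loop satisfying Assumption 1, Theorem 2 gives

$$\rho_K>0.11,\qquad\text{and}\qquad\rho_R>0.994\ \text{ if }\Lambda\ge4.$$

These are analytical bounds for the variant just described. The experiment in [1] has no process noise, uses an unbounded safe set and leaves thrust feedback uncharged, so it lies outside our assumptions.

## VII. Conclusion

For additive Gaussian noise, bounded volume contraction and safe sets of finite volume, the reduced-order safety of a memoryless policy exceeds an uncontrolled baseline by at most $\kappa_kLD_R$, and this constant is optimal. Constraining the reference variation of such policies therefore cannot bring the certificate of [1] below the bounds of Theorem 2.

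For the scalar integrator, memory raises the certifiable horizon from order $\ell^2$ to order $\ell^3$, and no further. These limits belong to the certificate: with a first-order inner loop, the same system can be kept safe for exponentially many steps. The optimal factor in (7) for the deployed certificate $\rho_K$ remains open.
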